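# A short proof of the criterion for a uniformly irrelevant factor

Claude

*Autonomous unpublished manuscript*

**Summary.** Consider a binary exposure, a binary response and a covariate with finitely many levels, each of which occurs in both exposure groups. Geng, Guo and Fung (2002) proved that standardization leaves the risk among the unexposed unchanged under every grouping of the levels if and only if the covariate is independent of exposure, or is independent of the response among the unexposed. We give a short proof of this theorem under the same assumptions. It pools two levels at a time and uses the fact that a weighted mean of two distinct numbers determines the ratio of the weights. The method also shows that, when the levels are ordered, it is enough to consider groupings of consecutive levels.

*Keywords*: Confounding; Ordinal covariate; Pooling; Standardization; Uniformly irrelevant factor

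## 1. Introduction

The criterion of Miettinen and Cook (1981) asks two things of a confounder: an association with exposure, and an association with disease among the unexposed. A covariate can have both and still leave the standardized risk equal to the crude risk, because the contributions of its levels may cancel. The main result of Geng *et al.* (2002), their theorem 1, says that such cancellation cannot persist under every grouping of the levels. Related invariance questions were studied by Ducharme and LePage (1986) for collapsibility and by Geng *et al.* (2001) for non-confounding.

The substance of the theorem is the necessity of the criterion. The original proof, which is the only earlier one that we know for an arbitrary number $K$ of levels, has two lemmas. The first decomposes the confounding bias. The second compares one level, and then a pair of levels, with the union of all the others. It re-expresses the risks of these complements through the crude risk, separates $K=2$ from $K>2$, and derives a contradiction from a rational equation.

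We instead compare the finest grouping with the grouping in which just two levels are pooled. Every other level cancels, and what remains is an equality between two weighted means of the same two risks. The theorem follows in a few sentences, without lemmas, complements or a case distinction on $K$.

The ingredients are familiar. For a two-level covariate, the effect of adjustment is a difference in risk times a difference in prevalence. This goes back to Yule (1903) and Bross (1966), and it is used for two blocks by Geng *et al.* (2002) and for binary covariates by Liu and Hu (2011). That strata with equal exposure probabilities can be merged underlies the propensity score (Rosenbaum and Rubin, 1983; Wijayatunga, 2018). Ou and Nabi (2026) express a related discretization error as a covariance within bins. Our last step is the usual argument that a graph or its complement is connected. Our contribution is to apply the two-level fact *inside* each pair of levels, where it gives the whole theorem.

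Section 2 gives the definitions and the theorem, whose complete proof is in Appendix A. Section 3 treats ordered levels, Section 4 treats several covariates, and Section 5 concludes.

## 2. Uniformly irrelevant factor

### 2.1. Definitions

Let the exposure $E$ take the values $e$ (exposed) and $\bar e$ (unexposed), and let $D_{\bar e}\in\{0,1\}$ be the response in the absence of exposure. Let $C$ take values in $\Delta=\{1,\dots,K\}$. As in Geng *et al.* (2002), we assume throughout that every combination of values of $E$ and $C$ has positive probability. For non-empty $\omega\subseteq\Delta$ put

$$
a_\omega=P(C\in\omega\mid E=e),\qquad b_\omega=P(C\in\omega\mid E=\bar e),\qquad x_\omega=P(D_{\bar e}=1\mid E=\bar e,\,C\in\omega),
$$

and write $a_k,b_k,x_k$ when $\omega=\{k\}$. The crude risk is $x=P(D_{\bar e}=1\mid E=\bar e)$. For a partition $p$ of $\Delta$, let $P_p$ be the risk standardized to the exposed population. By this definition and the law of total probability,

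$$
P_p=\sum_{\omega\in p}a_\omega x_\omega,\qquad x=\sum_{\omega\in p}b_\omega x_\omega. \tag{1}
$$

The weights in $P_p$ are those of the exposed population, as in the verbal definition, the example and the proofs of Geng *et al.* (2002).

*Definition 1* (Geng *et al.*, 2002). The factor $C$ is *irrelevant* if $P_p=x$ for the partition into single levels. It is *uniformly irrelevant* if $P_p=x$ for every partition $p$. It is an *occasional confounder* if, for some $p$, $P_p$ is strictly closer than $x$ to $P(D_{\bar e}=1\mid E=e)$.

We allow the partition with one block. This changes nothing, since it always gives $P_p=x$.

### 2.2. An example

Table 1 is computed from the age groups in Table 1 of Geng *et al.* (2002). The crude risk and the risk standardized over all four levels are both $0.58$.

**Table 1.** Sizes and risks of four age groups

| Level $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
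| Number exposed | 50 | 100 | 100 | 50 |
| Number unexposed | 50 | 50 | 100 | 100 |
| Ratio $a_k/b_k$ | 1 | 2 | 1 | 0.5 |
| Risk $x_k$ | 0.16 | 0.52 | 0.88 | 0.52 |

Pooling levels 2 and 4, which have the same risk, leaves the standardized risk at $0.58$. So does pooling levels 1 and 3, which have the same ratio. Levels 1 and 2 differ in both respects, and pooling them gives $0.55$. The proof shows that a uniformly irrelevant factor has no such pair, and that without such a pair one of the last two rows must be constant.

### 2.3. Criterion

**Theorem 1** (Geng *et al.*, 2002). The factor $C$ is uniformly irrelevant if and only if

(a) $C\perp\!\!\!\perp E$, i.e. $a_k=b_k$ for all $k$, or

(b) $D_{\bar e}\perp\!\!\!\perp C\mid E=\bar e$, i.e. $x_1=\dots=x_K$.

The proof is in Appendix A. An occasional confounder has $P_p\ne x$ for some $p$, so it satisfies neither (a) nor (b). This is the criterion of Miettinen and Cook.

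## 3. Ordinal factor

For a factor such as age, one would ordinarily pool only consecutive levels. Guo *et al.* (2001) studied this restriction for the collapsibility of odds ratios. The pooling argument shows that it does not alter the criterion of theorem 1.

For an interval $I=\{i,i+1,\dots,j\}\subseteq\Delta$, with $i\le j$, let $p(I)$ be the partition that has $I$ as one block and keeps every other level separate.

**Theorem 2.** The factor $C$ is uniformly irrelevant if and only if $P_{p(I)}=x$ for every interval $I$.

The proof is in Appendix B.

Groupings defined by a single cut point would not be enough. Take

$$
(a_k)=(\tfrac13,\tfrac12,\tfrac16),\qquad (b_k)=(\tfrac13,\tfrac13,\tfrac13),\qquad (x_k)=(\tfrac34,\tfrac14,\tfrac12).
$$

Both cut points give $P_p=x=\tfrac12$, whereas the finest partition gives $\tfrac{11}{24}$.

## 4. Multiple potential confounders

Theorem 2 of Geng *et al.* (2002) needs only the sufficiency part of theorem 1. We include it for completeness, by essentially their argument. Let $R=(R_1,R_2)$ be a vector of covariates with finitely many values. Condition all probabilities on a fixed stratum $S=s$ of further covariates, and assume that each possible value of $R$ in this stratum occurs in both exposure groups.

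**Corollary 1.** Suppose that $R_1$ satisfies (a) or (b), and that $R_2$ satisfies (a) or (b) within each stratum of $R_1$. Then $R$ is irrelevant and $R_1$ is uniformly irrelevant.

*Proof.* Theorem 1 gives the assertion about $R_1$. It also shows that, within each stratum of $R_1$, standardizing over $R_2$ returns the crude risk of that stratum. Averaging these equalities over the distribution of $R_1$ among the exposed shows that standardizing over $R$ gives the same value as standardizing over $R_1$, namely $x$. $\square$

The two cases of their theorem are (a) for $R_1$ with (b) for $R_2$, and (b) for $R_1$ with (a) for $R_2$. Dropping or regrouping components of $R_1$ defines a partition of its values, so their notion of a uniformly irrelevant set is covered.

## 5. Concluding remarks

Condition (b) says that the points $(x_k,\,a_k/b_k)$ lie on one vertical line, and condition (a) says that they lie on one horizontal line. Invariance under pooling two levels says that those two points share a co-ordinate. Theorem 1 thus reduces to the fact that, if every two points of a plane set share a co-ordinate, the set lies on one vertical or horizontal line. No counterfactual risk among the exposed enters the proof.

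## Appendix A: Proof of theorem 1

*Sufficiency.* Under (a), the two sums in (1) have the same weights. Under (b), every $x_\omega$ equals $x$. In either case $P_p=x$.

*Necessity.* Let $C$ be uniformly irrelevant, and take two levels $i\neq j$. The finest partition and the partition that pools only $i$ and $j$ have the same standardized risk. Cancelling the terms for the other levels leaves $a_ix_i+a_jx_j=(a_i+a_j)\,x_{\{i,j\}}$, that is,

$$
\frac{a_ix_i+a_jx_j}{a_i+a_j}=x_{\{i,j\}}=\frac{b_ix_i+b_jx_j}{b_i+b_j},
$$

where the second equality is the law of total probability. A weighted mean of two distinct numbers determines the ratio of the weights, so

$$
x_i\ne x_j\quad\Longrightarrow\quad a_i/b_i=a_j/b_j. \tag{2}
$$

If (b) fails, fix $i$ and $j$ with $x_i\neq x_j$, and let $\lambda$ be their common ratio in (2). Every $x_k$ differs from $x_i$ or from $x_j$, so (2) gives $a_k=\lambda b_k$ for all $k$. Summing over $k$ gives $\lambda=1$, which is (a). $\square$

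## Appendix B: Proof of theorem 2

Necessity is immediate. For sufficiency, suppose that $C$ is not uniformly irrelevant, and put $w_\omega=a_\omega/b_\omega$. Then (a) and (b) both fail, so neither $w_k$ nor $x_k$ is constant on $\Delta$. Let $I=\{i,\dots,j\}$ be a shortest interval on which neither is constant, and put $J=I\setminus\{j\}$. We claim that

$$
x_J\neq x_j\qquad\text{and}\qquad w_J\ne w_j. \tag{3}
$$

The numbers $x_J$ and $w_J$ are the means of $x_k$ and $w_k$ over $J$ with the same positive weights $b_k$, so the claim is symmetric in the two sequences. By minimality one of them is constant on $J$, say $x_k$. It is not constant on $I$, so $x_J=x_{j-1}\ne x_j$.

Next, $w_k$ is constant on $\{i+1,\dots,j\}$. This is trivial if $j=i+1$, and otherwise it follows from minimality and $x_{j-1}\neq x_j$. Since $w_k$ is not constant on $I$, the level $i$ is the only one in $J$ with $w_k\ne w_j$. Hence $w_J\neq w_j$, which proves (3).

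The partition $p(I)$ arises from $p(J)$ by pooling the blocks $J$ and $\{j\}$. If $P_{p(I)}=P_{p(J)}$, the argument for (2), applied to these two blocks, would contradict (3). Thus at least one of $P_{p(I)}$ and $P_{p(J)}$ differs from $x$. $\square$

## References

Bross, I. D. J. (1966) Spurious effects from an extraneous variable. *J. Chron. Dis.*, **19**, 637–647.

Ducharme, G. R. and LePage, Y. (1986) Testing collapsibility in contingency tables. *J. R. Statist. Soc.* B, **48**, 197–205.

Geng, Z., Guo, J. and Fung, W.-K. (2002) Criteria for confounders in epidemiological studies. *J. R. Statist. Soc.* B, **64**, 3–15.

Geng, Z., Guo, J., Lau, T. S. and Fung, W.-K. (2001) Confounding, homogeneity and collapsibility for causal effects in epidemiologic studies. *Statist. Sin.*, **11**, 63–75.

Guo, J., Geng, Z. and Fung, W.-K. (2001) Consecutive collapsibility of odds ratios over an ordinal background variable. *J. Multiv. Anal.*, **79**, 89–98.

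Liu, J. and Hu, S. (2011) Confounding of three binary-variables counterfactual model. *Preprint* arXiv:1108.1497.

Miettinen, O. S. and Cook, E. F. (1981) Confounding: essence and detection. *Am. J. Epidemiol.*, **114**, 593–603.

Ou, X. and Nabi, R. (2026) Coarsening bias from variable discretization in causal functionals. *Preprint* arXiv:2602.22083.

Rosenbaum, P. R. and Rubin, D. B. (1983) The central role of the propensity score in observational studies for causal effects. *Biometrika*, **70**, 41–55.

Wijayatunga, P. (2018) Probabilistic analysis of balancing scores for causal inference. *Preprint* arXiv:1804.07919.

Yule, G. U. (1903) Notes on the theory of association of attributes in statistics. *Biometrika*, **2**, 121–134.
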